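# On the Exact Smoothness of Conditional Expectation Functionals: Bounded Densities and the Sard Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a random vector in $\mathbf R^d$. Let $\lambda$ range over the maps $\mathbf R^d\to\mathbf R^k$, $k<d$, that lie in a Hölder ball of smoothness $s>1$ and for which $\lambda(X)$ has a density below a fixed bound. No rank or monotonicity condition is imposed. We study $\Gamma(\lambda)=\mathbf E[Z\varphi(\mathbf E[Y|\lambda(X)])]$ for bounded $Y,Z$ and Lipschitz $\varphi$. Put $m=d-k+1$. Suppose that $s>m$, that $X$ has exponential tails, and that its density and the regressions of $Y$ and $Z$ on $X$ have smoothness $s-m$. Then $\Gamma$ has a uniform modulus of continuity of order $1-m/s$, up to a logarithm. For Gaussian $X$ and large enough bounds this order cannot be improved, and uniform continuity can fail when $s<m$. When $\lambda$ is an unknown regression function and $s>m$, the minimax exponent for estimating $\Gamma(\lambda)$ over this model, again with large enough bounds, is $(s-m)/(3s+k-1)$.

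*Keywords and Phrases:* Conditional Expectation Functionals, Generated Regressors, Total Variation, Sard's Theorem, Minimax Rates

*AMS Classifications:* 60, 62

## 1 Introduction

Consider a random vector $X$ in $\mathbf R^d$, random variables $Y$ and $Z$, a real function $\varphi$, and a class $\Lambda$ of indices $\lambda:\mathbf R^d\to\mathbf R^k$ with $1\le k<d$. Following Song (2012), who takes $k=1$, we call

$$\Gamma(\lambda)\equiv\mathbf E\left[Z\cdot\varphi(\mathbf E[Y|\lambda(X)])\right]$$

a conditional expectation functional. Its smoothness determines how an error in a generated regressor passes into the parameter of interest.

**Definition 1:** The *uniform modulus of continuity* of $\Gamma$ on $\Lambda$ is
$$\omega(\eta)\equiv\sup\{|\Gamma(\lambda_1)-\Gamma(\lambda_2)|:\lambda_1,\lambda_2\in\Lambda,\ \|\lambda_1-\lambda_2\|_\infty\le\eta\}.$$
It has *order* $\alpha$ if $\omega(\eta)=O(\eta^\alpha)$ as $\eta\to0$.

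Song (2012) assumes that $\lambda(X)$ has a bounded density, that the regressions are Lipschitz, and that preimages of intervals under $\lambda$ vary in a Lipschitz way. He asserts order 2, which Example 1 below shows to be false. Hahn and Ridder (2013) compute the first order effect of a generated regressor. Mammen, Rothe and Schienle (2012, Assumption 4) postulate that the conditional expectation is Lipschitz in the index. Wu, Bonvini, Kennedy, Brand and Xie (2026) study regression on estimated covariates and leave minimax lower bounds open.

The question is closely tied to total variation bounds for image measures. Alexandrova, Bogachev and Pilipenko (1999) prove convergence under a rank condition. The rates of Bally, Caramellino and Poly (2020) depend on the nondegeneracy of the gradient. Bogachev, Kosov and Zelenov (2018) obtain dimension-free rates for polynomial maps, with exponents that decrease with the degree.

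This paper determines what a bounded density yields when nothing is assumed about the critical points of the index. Let the indices have Hölder smoothness $s>1$, and let $m\equiv d-k+1$, the smoothness required in Sard's theorem.

1. For $s>m$, the order is $1-m/s$ up to a logarithm, provided that $X$ has exponential tails and that its density and the regressions have smoothness $s-m$. The same bound holds for the total variation distance between the laws of the two indices (Theorem 1).
2. For Gaussian $X$, a suitable smooth outcome, and large enough class constants, this order is exact. For $s<m$ in the same example, $\Gamma$ is not uniformly continuous (Theorem 2).
3. If $\lambda$ is a regression function estimated from the sample, the minimax exponent over the model of item 1, with large enough constants, is $(s-m)/(3s+k-1)$. This holds both for $\Gamma(\lambda)$ and for the regression of $Y$ on $\lambda(X)$ (Theorem 3).

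For a scalar index the two exponents are $1-d/s$ and $(1-d/s)/3$. Hence no amount of smoothness makes a bounded density sufficient for uniform root-$n$ estimation. The lower bounds for $s>m$ use the tail of the Gaussian law. We do not claim that the exponents are optimal for a covariate density bounded away from zero on its support.

The upper bound combines two known ideas. One is the cubewise Taylor approximation of Yomdin's (1983) quantitative Sard theorem. The other is the o-minimality of volume functions, which Basu, Guo, Zhang and Zorin-Kranich (2021) use to bound oscillatory integrals with scalar semialgebraic phases. Lemma 2 is a vector-valued, total variation form of their idea. The lower bounds use a staircase in the tradition of Whitney (1935), Grinberg (1985), and Alberti, Bianchini and Crippa (2013). Here it must be built so that its whole distribution, including the contribution of the ramps between steps, has a bounded density.

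## 2 Main Results

For $\beta>0$, let $\|\cdot\|_{C^\beta}$ be the norm that bounds all derivatives of order at most $\lceil\beta\rceil-1$, together with the Hölder constant of exponent $\beta-\lceil\beta\rceil+1$ of the highest ones. For $g\in L^1(\mathbf R^d)$ and a Borel map $\xi$, let $\xi_\#g$ be the image of the signed measure $g\,dx$ under $\xi$. The total variation norm is $\|\cdot\|_{TV}$, and $|B|$ is the Lebesgue measure of a set $B$. Throughout,
$$s>1,\qquad m\equiv d-k+1\ge2,\qquad\gamma\equiv s-m.$$
Note that $d+\gamma=s+k-1$. Unless stated otherwise, the constants $C,c>0$ depend only on $d,k,s,\varphi$ and the constant $M$ below.

**Assumption 1:** (i) $X$ has a density $f$, $|Y|\le1$, $|Z|\le1$, and $\varphi$ is Lipschitz on $[-1,1]$.

(ii) $\Lambda=\Lambda(s,M)$ is the set of all $\lambda:\mathbf R^d\to\mathbf R^k$ such that $\|\lambda\|_{C^s}\le M$ and $\lambda(X)$ has a density bounded by $M$.

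For $W\in\{1,Y,Z\}$, put $g_W(x)\equiv\mathbf E[W|X=x]f(x)$.

**Assumption 2:** (i) $s>m$, and each $g_W$ has $C^\gamma$ norm at most $M$ on the interior of every unit cube of the integer lattice.

(ii) $P\{\|X\|>t\}\le Me^{-t/M}$ for all $t>0$.

With smooth regressions, Assumption 2 covers Gaussian $X$ and smooth densities on $[0,1]^d$. Assumption 1 allows critical points. For instance, $\exp(-(X_1^2+X_2^2)/2)$ is uniformly distributed when $X$ is standard normal.

**Example 1:** An order above 1 is impossible even in very regular cases. Let $X$ be uniform on $[0,1]^2$, let $Y=Z=X_1$ and $\varphi(y)=y$, and let $\lambda_\theta(x)=\theta x_1+(1-\theta)x_2$ for $\theta\in[1/2,3/4]$. Outside the square, clip the coordinates to $[0,1]$.

Moving straight toward $(0,0)$ or $(1,1)$ changes $\lambda_\theta$ by at least $1/4$ per unit length. This gives Assumption 2(ii) of Song (2012), and his other assumptions are immediate. An order above 1 would make $\theta\mapsto\Gamma(\lambda_\theta)$ constant. But $\Gamma(\lambda_{1/2})=1/4+1/24$, whereas linear projection gives $\Gamma(\lambda_{3/4})\ge1/4+3/40$. So Theorem 1 of that paper fails. The faulty step is the exchange of an infimum and a supremum in its Lemma 1. ■

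We first reduce the problem to image measures. Call a triple $\nu=(\nu_1,\nu_Y,\nu_Z)$ of finite signed measures on $\mathbf R^k$ *admissible* if $|\nu_Y|,|\nu_Z|\le\nu_1$. Let $\mu[\nu]$ be any version of $d\nu_Y/d\nu_1$ with values in $[-1,1]$, and let $G(\nu)\equiv\int\varphi(\mu[\nu])d\nu_Z$. When $\nu_W=\lambda_\#g_W$, we have $G(\nu)=\Gamma(\lambda)$, and $\mu[\nu]$ is the regression function $\mu_\lambda(t)\equiv\mathbf E[Y|\lambda(X)=t]$.

**Lemma 1:** *Under Assumption 1(i), admissible triples satisfy*
$$|G(\nu)-G(\nu')|+\int|\mu[\nu]-\mu[\nu']|\,d\nu_1\le C\sum_W\|\nu_W-\nu'_W\|_{TV}.$$

**Proof:** The identity $(\mu[\nu]-\mu[\nu'])\nu_1=(\nu_Y-\nu_Y')+\mu[\nu'](\nu_1'-\nu_1)$ bounds the integral. For the first term, write
$$G(\nu)-G(\nu')=\int\{\varphi(\mu[\nu])-\varphi(\mu[\nu'])\}d\nu_Z+\int\varphi(\mu[\nu'])\,d(\nu_Z-\nu_Z')$$
and use $|\nu_Z|\le\nu_1$. ■

It is therefore enough to bound
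$$\Delta(\xi,\xi')\equiv\sum_{W\in\{1,Y,Z\}}\|\xi_\#g_W-\xi'_\#g_W\|_{TV}.$$

The key step concerns globally subanalytic maps. This class contains semialgebraic maps and analytic maps restricted to compact boxes, and it is closed under composition. We use the following published facts.

- If the fibers of a globally subanalytic family of sets have finite volume, that volume is a polynomial in globally subanalytic functions of the parameter and their logarithms (Comte, Lion and Rolin (2000)). It is thus definable in the structure $\mathbf R_{\mathrm{an},\exp}$, which is o-minimal (van den Dries and Miller (1994)).
- In an o-minimal structure on the real field, a definable function on $\mathbf R^k$ is $k$ times continuously differentiable on a dense open set, and has locally constant sign on a dense open set. A definable set with empty interior is Lebesgue null. The members of a definable family of sets have a bounded number of connected components (van den Dries (1998)).

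**Lemma 2:** *Let $(a,x)\mapsto(p_a(x),\xi_a(x),\xi_a'(x))\in\mathbf R\times\mathbf R^k\times\mathbf R^k$ be globally subanalytic, with each $p_a$ bounded and of bounded support. Then for each $a$ there is a closed set $\Sigma_a\subset\mathbf R^k$ such that*
$$\|\xi_{a\#}p_a-\xi'_{a\#}p_a\|_{TV}\le2\int|p_a(x)|\,1\{\text{the segment }[\xi_a(x),\xi_a'(x)]\text{ meets }\Sigma_a\}\,dx.\tag{1}$$
*Moreover, for every ball $B$ of radius $r$ and every $e>0$,*
$$|\{t\in B:\mathrm{dist}(t,\Sigma_a)\le e\}|\le Ce\,r^{k-1},\tag{2}$$
*where $C$ depends only on the family.*

**Proof:** Let $\nu_a$ be the signed measure on the left side of (1), and let $F_a(t)$ be its distribution function. Then $F_a(t)$ is a signed sum of four volumes such as
$$|\{(x,y):0<y<p_a(x),\ \xi_a(x)\le t\}|,$$
where the last inequality is coordinatewise. So $F_a(t)$ is definable in $(a,t)$.

Let $O_a$ be the set of points having a neighborhood on which $F_a$ is $k$ times continuously differentiable and $\partial_1\cdots\partial_kF_a$ has constant sign in $\{-1,0,1\}$. The sets $O_a$ are open and dense, and they form a definable family. Put $\Sigma_a\equiv\mathbf R^k\setminus O_a$.

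On $O_a$, the measure $\nu_a$ has density $\partial_1\cdots\partial_kF_a$. Let $S$ be the sign of this density on $O_a$, and extend $S$ to $\Sigma_a$ by a Hahn decomposition. Then
$$\|\nu_a\|_{TV}=\int S\,d\nu_a=\int p_a\,(S\circ\xi_a-S\circ\xi_a')\,dx.$$
Since $S$ is constant on any segment contained in $O_a$, (1) follows.

Inequality (2) is trivial for $e>r$. For $e\le r$, take a grid of mesh $e$ with no vertex in the null set $\Sigma_a$. It suffices to show that at most $C(r/e)^{k-1}$ closed grid cubes meet $\Sigma_a\cap2B$, where $2B$ is the concentric ball of radius $2r$.

For each such cube, choose a closed face of least dimension $i$ that meets $\Sigma_a$. Then $i\ge1$, and $\Sigma_a$ misses the relative boundary of the face. Hence the relative interior of the face contains a whole connected component of $\Sigma_a\cap H$, where $H$ is the affine hull of the face. There are at most $C(r/e)^{k-i}$ such planes $H$. Each $\Sigma_a\cap H$ has at most $C$ components, and each face belongs to at most $2^k$ cubes. This gives the count. ■

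Let $\lambda^j$ be the map that equals, on each dyadic cube of side $2^{-j}$, the Taylor polynomial of $\lambda$ of degree $\lceil s\rceil-1$ at the center of the cube. Then $\|\lambda^j-\lambda\|_\infty\le C2^{-js}$. Let $\mathcal Q_j$ be the collection of these cubes that meet $\{\|x\|\le C_0j\}$. By Assumption 2(ii), we can choose $C_0$ so that for all $j\ge1$,
$$\#\mathcal Q_j\le Cj^d2^{jd},\qquad P\{X\notin\textstyle\bigcup\mathcal Q_j\}\le C2^{-j\gamma}.\tag{3}$$

**Lemma 3:** *Suppose that Assumptions 1 and 2 hold, and let $\lambda\in\Lambda$.*

*(i) Let $Q$ be a dyadic cube of side $r\le1$. Let $\xi,\xi'$ be polynomial maps of degree less than $s$, both within $e$ of $\lambda$ on $Q$. Then for $W\in\{1,Y,Z\}$,*
$$\|\xi_\#(g_W1_Q)-\xi'_\#(g_W1_Q)\|_{TV}\le Cr^{k-1}(e+r^s).$$

*(ii) For all $j\ge1$, $\Delta(\lambda^j,\lambda)\le Cj^d2^{-j\gamma}$.*

**Proof:** (i) Choose a polynomial $p$ of degree less than $s$ with $\int_Q|g_W-p|\le Cr^{d+\gamma}$. The triples $(p1_Q,\xi,\xi')$ belong to one semialgebraic family, whose parameters are the cube and the coefficients. Let $\Sigma$ be the set given by Lemma 2.

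If $x\in Q$ and $[\xi(x),\xi'(x)]$ meets $\Sigma$, then $\mathrm{dist}(\lambda(x),\Sigma)\le e$. Since $|g_W|\le f$, (1) bounds the total variation by
$$4\int_Q|g_W-p|+2P\{X\in Q,\ \mathrm{dist}(\lambda(X),\Sigma)\le e\}.$$
The set $\lambda(Q)$ lies in a ball of radius $Cr$. By (2) and the density bound, the probability is at most $Ce\,r^{k-1}$. The claim follows because $d+\gamma=s+k-1$.

(ii) Suppose that $\xi,\xi'$ are polynomial of degree less than $s$ on each dyadic cube of side $2^{-j}$, and are within $C2^{-js}$ of $\lambda$. Summing (i) over $\mathcal Q_j$ and using (3), we get
$$\Delta(\xi,\xi')\le Cj^d2^{-j\gamma}.\tag{4}$$
Apply (4) at level $l$ to the pair $(\lambda^{l-1},\lambda^l)$, and sum over $j<l\le l'$. This gives $\Delta(\lambda^j,\lambda^{l'})\le Cj^d2^{-j\gamma}$. As $l'\to\infty$, $\lambda^{l'}_\#g_W$ converges weakly to $\lambda_\#g_W$. The result follows from the weak lower semicontinuity of the total variation norm. ■

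**Theorem 1:** *Suppose that Assumptions 1 and 2 hold. Then for all $\eta\in(0,1/2]$ and all $\lambda_1,\lambda_2\in\Lambda$ with $\|\lambda_1-\lambda_2\|_\infty\le\eta$,*
$$|\Gamma(\lambda_1)-\Gamma(\lambda_2)|+\int|\mu_{\lambda_1}-\mu_{\lambda_2}|\,d(\lambda_{1\#}f)+\Delta(\lambda_1,\lambda_2)\le C\eta^{1-m/s}(\log(1/\eta))^d.$$
*If $\|X\|\le M$ almost surely, the logarithm can be omitted.*

**Proof:** Choose $j\ge1$ with $2^{-js}\le\eta<2^{-(j-1)s}$. Both $\lambda_1^j$ and $\lambda_2^j$ are within $C2^{-js}$ of $\lambda_1$. By (4) and Lemma 3(ii),
$$\Delta(\lambda_1,\lambda_2)\le\Delta(\lambda_1,\lambda_1^j)+\Delta(\lambda_1^j,\lambda_2^j)+\Delta(\lambda_2^j,\lambda_2)\le Cj^d2^{-j\gamma}.$$
Now apply Lemma 1. If $X$ is bounded, (3) holds without the factor $j^d$ when a fixed ball is used. ■

Taking $\lambda_2$ to be a translate of $\lambda_1$, and enlarging $M$, shows that a bounded density $\rho$ of $\lambda_1(X)$ is automatically smooth in the mean:
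$$\int|\rho(t+h)-\rho(t)|\,dt\le C\|h\|^{1-m/s}(\log(1/\|h\|))^d,\qquad 0<\|h\|\le1/2.$$

For many parametric classes, Lemma 2 gives order 1, which is the best possible by Example 1. The next result covers ReLU networks of a fixed architecture, and networks with analytic activations and bounded weights. Only one of the two indices needs to have a density.

**Corollary 1:** *Suppose that Assumption 1(i) holds and that $X\in[0,1]^d$. On this cube, let $f$ be bounded away from zero and let each $g_W$ be $d$ times continuously differentiable. Let $(\theta,x)\mapsto\lambda_\theta(x)\in[0,1]^k$ be globally subanalytic. If $\lambda_\theta(X)$ has a density bounded by $M$, then for every $\theta'$,*
$$|\Gamma(\lambda_\theta)-\Gamma(\lambda_{\theta'})|\le C'M\|\lambda_\theta-\lambda_{\theta'}\|_\infty,$$
*where $C'$ depends only on the family, $\varphi$ and the functions $g_W$.*

**Proof:** By the fundamental theorem of calculus in each coordinate, $g_W=\int p_a\,\sigma_W(da)$, where $p_a(x)=1\{x\in[0,1]^d,\,x\ge a\}$ and $\sigma_W$ is a finite signed measure. Since $p_a\le f/\inf f$, Lemma 2 with a ball containing $[0,1]^k$ gives
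$$\|\lambda_{\theta\#}p_a-\lambda_{\theta'\#}p_a\|_{TV}\le C'M\|\lambda_\theta-\lambda_{\theta'}\|_\infty.$$
Integrate over $a$ and apply Lemma 1. ■

All our lower bounds come from one construction, which is carried out in the appendix. For an integer $J$ and a small constant $\kappa_0\in(0,1)$, put
$$r\equiv2^{-J},\qquad\kappa\equiv\begin{cases}\kappa_0r^\gamma J^{-s/2}&\text{if }s>m,\\ \kappa_0&\text{if }s<m.\end{cases}\tag{5}$$

**Lemma 4:** *Let $X$ be standard normal, $\varphi(y)=y$ and $s\ne m$. There are constants $\kappa_0,M_0$ and a smooth $\chi:\mathbf R\to[0,1]$ with bounded derivatives such that the following holds with $Y=Z=\chi(X_2)$.*

*For every integer $q\ge1$ and all large $J$, there is a collection $\mathcal C$ of disjoint sets $Q$, called cells, with $cr^{-d}\le\#\mathcal C\le Cr^{-d}$ and $P\{X\in Q\}\le C\kappa r^d$. There are also maps $\lambda_\tau\in\Lambda(s,M_0)$, indexed by $\tau=(\tau_Q)_{Q\in\mathcal C}$ with $\tau_Q\in\{0,1\}^{2q}$, such that:*

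*(i) $\lambda_\tau=\lambda_0+\sum_{Q,i}\tau_{Q,i}v_{Q,i}$, where $v_{Q,1},\dots,v_{Q,2q}$ have disjoint supports inside $Q$ and $\|v_{Q,i}\|_\infty\le\kappa r^m$.*

*(ii) $\lambda_{\tau\#}g_Y$ does not depend on $\tau$.*

*(iii) $\Gamma(\lambda_\tau)=\text{const}+\sum_Q\Psi_Q(\sum_i\tau_{Q,i})$, where on $[0,2q]$ we have $0\le\Psi_Q\le C\kappa r^d$ and $\Psi_Q^{(2q)}\ge c_q\kappa r^d$, with $c_q>0$ independent of $J$ and $Q$.*

*For $s<m$, the same holds when $X$ is uniform on $[0,1]^d$.*

**Theorem 2:** *Let $X,Y,Z,\varphi$ be as in Lemma 4, and let $\Lambda=\Lambda(s,M)$ with $M\ge M_0$.*

*(i) If $s>m$, then $\omega(\eta)\ge c\,\eta^{1-m/s}(\log(1/\eta))^{-s/2}$ for all small $\eta$.*

*(ii) If $s<m$, then $\omega(\eta)\ge c$ for all $\eta>0$.*

**Proof:** Take $q=1$, and set all the $\tau_Q$ equal to $(0,0)$, then to $(1,0)$, and then to $(1,1)$. By Lemma 4(iii), the second difference of the three values of $\Gamma$ is at least $c\kappa$. Hence $\omega(\kappa r^m)\ge c\kappa/2$. For (i), note that $\kappa r^m\le r^s$, and choose $J$ with $r^s\le\eta<(2r)^s$. For (ii), let $J\to\infty$. ■

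At $s=m$, known results give $\omega(\eta)\to0$ under Assumption 1 alone. Take $\lambda_n,\lambda_n'\in\Lambda$ with $\|\lambda_n-\lambda_n'\|_\infty\to0$. Along a subsequence, both converge with their first derivatives, uniformly on compact sets, to some $\lambda\in\Lambda$. By Bates (1993), the critical values of a $C^{d-k,1}$ map form a null set, so $D\lambda(X)$ has rank $k$ almost surely. This rank condition and this mode of convergence imply that the image measures converge in variation (Alexandrova, Bogachev and Pilipenko (1999)), and Lemma 1 applies. Thus Assumption 1 guarantees uniform continuity exactly when $s\ge m$.

We turn to estimation. Suppose that we observe $n$ independent copies of $(X,Y,Z,T)$, where
$$T=\lambda(X)+\varepsilon,\qquad\mathbf E[\varepsilon|X]=0,\qquad\mathbf E[\|\varepsilon\|^2|X]\le M.$$
Let $\mathcal P$ be the set of all such laws that satisfy Assumptions 1 and 2 with $\lambda\in\Lambda(s,M)$. Let $R_n$ be the minimax risk over $\mathcal P$ for either of the losses
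$$|\hat\Gamma-\Gamma(\lambda)|\qquad\text{and}\qquad\int|\hat\mu-\mu_\lambda|\,d(\lambda_\#f).$$

**Theorem 3:** *Let $s>m$ and $\beta\equiv(s-m)/(3s+k-1)$.*

*(i) $R_n\le Cn^{-\beta}(\log n)^d$ for all $n\ge2$.*

*(ii) If $\varphi(y)=y$ and $M$ is large enough, then for every $\delta>0$, $R_n\ge n^{-\beta-\delta}$ for all large $n$. This holds even when $X$ and $\varepsilon$ are independent standard normal vectors and the law of $(X,Y,Z)$ is known.*

*For $s<m$, the minimax risks in the Gaussian model of (ii) are bounded away from zero.*

**Proof:** (i) We may assume that $n$ is large. Choose $j$ so that $r\equiv2^{-j}$ is within a factor 2 of $n^{-1/(3s+k-1)}$. Then $nr^{d+\gamma}\ge cr^{-2s}$. Write $\pi_Q\equiv P\{X\in Q\}$.

For $Q\in\mathcal Q_j$, let $(e_{Q,l})_l$ be an orthonormal basis, in $L^2(Q,dx)$, of the polynomials of degree less than $s$, extended by zero outside $Q$. Define
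$$\hat g_W\equiv\sum_{Q\in\mathcal Q_j}\sum_le_{Q,l}\cdot\frac1n\sum_{i=1}^nW_ie_{Q,l}(X_i).$$
In expected $L^1$ norm, the bias on $Q$ is at most $Cr^{d+\gamma}$ and the stochastic error is at most $C(\pi_Q/n)^{1/2}$. By (3) and the Cauchy–Schwarz inequality,
$$\mathbf E\|\hat g_W-g_W\|_{L^1}\le Cj^dr^\gamma+C(j^dr^{-d}/n)^{1/2}\le Cj^dr^\gamma.\tag{6}$$
Replace $\hat g_1$ by its positive part, and then clip $\hat g_Y$ and $\hat g_Z$ to $[-\hat g_1,\hat g_1]$. This preserves (6).

On each $Q\in\mathcal Q_j$, let $\hat\lambda$ be a least squares fit to $T$ by polynomials of degree less than $s$. Set $\hat\lambda=0$ elsewhere. The triple $\hat\nu=(\hat\lambda_\#\hat g_W)_W$ is admissible, and our estimators are $G(\hat\nu)$ and $\mu[\hat\nu]$. By Lemma 1, Lemma 3(ii), (3) and (6), it suffices to show that for each $Q\in\mathcal Q_j$,
$$\mathbf E\|\hat\lambda_\#(g_W1_Q)-\lambda^j_\#(g_W1_Q)\|_{TV}\le Cr^{d+\gamma}.\tag{7}$$

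The norm in (7) never exceeds $2\pi_Q$. So we may assume that $\pi_Q\ge C_1r^{d+\gamma}$ for a large constant $C_1$. On $Q$, the nonnegative function $f$ is within $Cr^\gamma$ of a polynomial $p$, and therefore $\sup_Q|p|=\sup_Qp\ge\pi_Qr^{-d}/2$. By equivalence of norms on polynomials, $p\ge\frac12\sup_Qp$ on a subcube of side $cr$. On that subcube, $f\ge\pi_Qr^{-d}/8$.

Let $\phi$ be the vector of monomials of degree less than $s$ in the coordinates that map $Q$ to the unit cube. We have shown that the least eigenvalue of $\mathbf E[1_Q\phi\phi^\top(X)]$ is at least $c\pi_Q$. Also $n\pi_Q\ge cr^{-2s}$. By Bernstein's inequality, outside an event of probability at most $C\exp(-cr^{-2s})$, the cube contains at most $2n\pi_Q$ observations and the least eigenvalue of $\sum_i1_Q\phi\phi^\top(X_i)$ is at least $cn\pi_Q/2$. For such designs, the least squares formula gives
$$\mathbf E\Big[\sup_Q\|\hat\lambda-\lambda\|\;\Big|\;X_1,\dots,X_n\Big]\le C\{r^s+(n\pi_Q)^{-1/2}\}\le Cr^s.$$
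Lemma 3(i) now yields (7).

(ii) We use two priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999). In Lemma 4, choose $J$ so that $r$ is within a factor 2 of $n^{-(1+\delta)/(3s+k-1)}$. Under both priors the vectors $\tau_Q$ are independent. Under the first they are uniform on the vectors with even sum, and under the second on those with odd sum.

The two prior means of $\Gamma(\lambda_\tau)$ differ by
$$2^{1-2q}\sum_Q\sum_{l=0}^{2q}(-1)^l\binom{2q}l\Psi_Q(l)\ge c_q'\kappa,$$
because the inner sum equals a value of $\Psi_Q^{(2q)}$. Both prior variances are at most $C\kappa^2r^d=o(\kappa^2)$.

Condition on the design, and fix a cell $Q$ containing $n_Q$ observations. Let $L_i$ be the likelihood ratio of $\lambda_0+v_{Q,i}$ to $\lambda_0$. The $L_i$ are independent under $\lambda_0$. The two mixtures of the responses in $Q$ have likelihood ratios $a+b$ and $a-b$, where
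$$a=\prod_{i=1}^{2q}\frac{1+L_i}2,\qquad b=\prod_{i=1}^{2q}\frac{1-L_i}2.$$
We have
$$(\sqrt{a+b}-\sqrt{a-b})^2\le2b^2/a\le2\prod_i(1-\sqrt{L_i})^2.$$
The noise is Gaussian and $\|v_{Q,i}\|_\infty\le r^s$, so $\mathbf E_0(1-\sqrt{L_i})^2\le n_Qr^{2s}$.

Squared Hellinger distances are subadditive over products. Averaging over the design, the squared Hellinger distance between the two mixtures of the whole sample is at most
$$2\sum_Q\mathbf E(n_Qr^{2s})^{2q}\le C_qr^{-d}(r^{2s}+nr^{3s+k-1})^{2q}\le C_q'r^{-d}(r^{2s}+n^{-\delta})^{2q}.$$
For a large fixed $q$, this tends to zero. An estimator of $\Gamma$ with maximal risk $o(\kappa)$ along a subsequence would, by Chebyshev's inequality, give a consistent test between the mixtures. Hence the minimax risk is at least a constant multiple of $\kappa$. Since $\beta<1$, this exceeds $n^{-\beta-\delta}$ for large $n$.

When $s<m$, the proof of Theorem 2(ii) provides arbitrarily close indices whose values of $\Gamma$ differ by $c$. For fixed $n$, the two laws of the sample merge as $J\to\infty$, so the risk is bounded below uniformly in $n$.

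Finally, by Lemma 4(ii), any estimator $\hat\mu$ yields the estimator $\int\hat\mu\,d(\lambda_{0\#}g_Y)$ of $\Gamma(\lambda_\tau)$. Its error is at most $\int|\hat\mu-\mu_{\lambda_\tau}|\,d(\lambda_{\tau\#}f)$. So both lower bounds carry over to the second loss. ■

## 3 Appendix: Proof of Lemma 4

Let $s\neq m$ and $r=2^{-J}$. Put $A\equiv A_0\max\{1,r^{m-s}\}$, where $A_0$ is a large constant. For $j\ge0$, define
$$D_j\equiv\Big\{\sum_{l=1}^jb_l2^{-ml}:b_l\in\{0,1\}\Big\}.$$
Reading off binary digits shows that
$$(t_1,\dots,t_m)\mapsto\sum_{i=1}^m2^{i-1}t_i\quad\text{is a bijection from }D_j^m\text{ onto }2^{-mj}\{0,\dots,2^{mj}-1\}.\tag{8}$$

**Lemma A1:** *There is an increasing function $u:\mathbf R\to\mathbf R$ with the following properties.*

*(i) $u(0)=0$, $u'=1$ outside $[-1,2]$, $|u(y)-y|\le2$, and $\|u-\mathrm{id}\|_{C^s}\le CA$.*

*(ii) For each $t\in D_J$, there is an interval of length $r/4$ in $[0,1]$, called a step, that $u$ maps affinely onto $[t,t+r^m/4]$.*

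*(iii) The function $w(y)\equiv\sum_{i=1}^m2^{i-1}u(y_i)$ maps Lebesgue measure on $\mathbf R\times[-10,10]^{m-1}$ to a measure with density at most $C$.*

**Proof:** Put $\sigma\equiv r^{m-1}$ and $a_j\equiv A^{-1/s}2^{j(1-m/s)}$. Since $s\ne m$, summing the geometric series gives
$$\sum_{j=0}^Ja_j\le CA_0^{-1/s}\le1/2.\tag{9}$$

For each $1\le j\le J$, there are $2^{j-1}$ consecutive pairs in $D_J$ whose first differing digit is the $j$-th. For such a pair, the gap between the corresponding intervals $[t,t+r^m/4]$ has length $H\in[2^{-mj}/3,2^{-mj}]$.

Starting at 0, lay out the steps in increasing order. Between two steps whose images have gap $H$, insert a ramp of length $\ell\equiv(H/A)^{1/s}$. By (9), the steps and ramps fill an interval $[0,y^*]\subset[0,1]$. Set $u(0)=0$, and set $u'=\sigma$ on the steps. On a ramp starting at $y_0$, set
$$u'(y_0+\ell v)=\sigma+(H/\ell-\sigma)\psi(v),\qquad0\le v\le1,$$
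where $\psi$ is the probability density proportional to $(v(1-v))^{s-1}$. Then $u$ rises by $H$ on the ramp, which gives (ii). For large $A_0$,
$$H/\ell=A\ell^{s-1}=A^{1/s}H^{1-1/s}\ge A_0^{1/s}r^{m-1}/3\ge2\sigma.\tag{10}$$

At distance $z>0$ from $[0,y^*]$, set $u'=\sigma+(1-\sigma)\psi_0(A^{1/(s-1)}z)$. Here $\psi_0$ is nondecreasing, smooth on $(0,\infty)$, equal to $v^{s-1}$ near 0, and equal to 1 on $[1,\infty)$.

Extended by zero, $\psi$ and $\psi_0$ have finite $C^{s-1}$ norms. By (10) and scaling, $u'-\sigma$ is a sum of functions with non-overlapping supports, each of $C^{s-1}$ norm at most $CA$. Also $u(y^*)\le1/2$, and $u'=1$ at distance at least 1 from $[0,y^*]$. These observations give (i).

For (iii), let $h(t)\equiv1/u'(u^{-1}(t))$, the density of the image of Lebesgue measure under $u$. Let $h_j$ be the density of the sum of a uniform element of $D_j$ and an independent uniform variable on $[-2^{1-mj},2^{1-mj}]$.

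**Fact 1:** $h\le C\big(1+h_J+\sum_{j=0}^{J-1}a_jh_j\big)$.

**Proof:** Write $\delta(t)\equiv\mathrm{dist}(t,D_J)$. Let $y$ lie on a ramp, or lie outside $[0,y^*]$ within $A^{-1/(s-1)}$ of it. Let $z$ be the distance from $y$ to the nearest step. By (10), $u'(y)$ is comparable to $\sigma+Az^{s-1}$. Hence
$$\delta(u(y))\le r^m/4+Cz\,u'(y),\qquad z\le C(u'(y)/A)^{1/(s-1)}.$$
It follows that $h(t)\le1+CA^{-1/s}\delta(t)^{1/s-1}$ whenever $\delta(t)>r^m$. In addition, $h\le r^{1-m}$ everywhere.

Every point of $D_J$ is within $2^{-mj}$ of $D_j$, so $h_j\ge2^{(m-1)j}/4$ on $\{\delta\le2^{-mj}\}$. Therefore $h\le4h_J$ on $\{\delta\le r^m\}$. For $0\le j<J$, we get $h\le1+Ca_jh_j$ on $\{2^{-m(j+1)}<\delta\le2^{-mj}\}$. On $\{\delta>1\}$, we have $h\le C$.

**Fact 2:** If $V_1,\dots,V_m$ are independent with densities $h_{j_1},\dots,h_{j_m}$, then $\sum_i2^{i-1}V_i$ has density at most 1.

**Proof:** Let $j=\min_ij_i$. By (8), the first $j$ digits of the discrete parts of the $V_i$ contribute a variable that is uniform on $2^{-mj}\{0,\dots,2^{mj}-1\}$. An index $i$ with $j_i=j$ contributes an independent uniform variable on an interval whose length is an integer multiple of $2^{-mj}$. The sum of these two has density at most 1. Adding the remaining independent terms does not increase this bound.

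The measure in (iii) is a convolution of $m$ scaled factors. Bound each factor by Fact 1. For $i\ge2$, the constant 1 may be replaced by the indicator of $[-12,12]$. Now expand the convolution. A term that contains the constant or an indicator is a bounded function convolved with finite measures. Every other term is covered by Fact 2. The coefficients have a bounded sum by (9), and (iii) follows. ■

**Proof of Lemma 4:** Let $\Phi$ be the standard normal distribution function, and put $U_i\equiv\Phi(x_i)$. We use the coordinates
$$y_1=U_1/\kappa-10,\qquad y_i=20U_i-10\ \ (2\le i\le m),\qquad y_i=U_i\ \ (i>m).$$
Then $y(X)$ is uniform on a box, with density $20^{1-m}\kappa$. Define
$$\lambda_0\equiv(\kappa w(y_1,\dots,y_m),\,y_{m+1},\dots,y_d).$$
By Lemma A1(iii), $\lambda_0(X)$ has a density $\rho\le C$. Let $\chi$ be a fixed smooth $[0,1]$-valued function of $x_2$ that equals 1 where $y_2\le-9$ and 0 where $y_2\ge-1$. Let $\rho_Y$ be the density of $\lambda_{0\#}g_Y$.

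*The cells.* On a product of $m$ steps, $w$ is affine, and its image is an interval of length $(2^m-1)r^m/4$. By (8), the left endpoints of these intervals are all the multiples of $r^m$ in $[0,1)$. Keep the products whose left endpoint is a multiple of $2^mr^m$.

A cell is the interior of the product of a kept set with one cube from the partition of $[0,1]^{k-1}$ into cubes of side $r/4$. The number of cells is comparable to $r^{-d}$. Each has probability $20^{1-m}\kappa(r/4)^d$, and their images under $\lambda_0$ are disjoint. In the affine coordinate $z\in(0,1)^d$ of a cell $Q$,
$$\lambda_0=t_Q+SLz,\qquad Lz\equiv\Big(\sum_{i=1}^m2^{i-1}z_i,\,z_{m+1},\dots,z_d\Big),\qquad S\equiv\tfrac14\mathrm{diag}(\kappa r^m,r,\dots,r).$$
Note that $\det S=4^{-k}\kappa r^d$.

We claim that
$$\rho_Y\ge c\quad\text{on every }\lambda_0(Q).\tag{11}$$
The first coordinate of a point of $\lambda_0(Q)$ is $\kappa v$ for some $v\in[0,2]$. Fix $y_2\in[-10,-9]$ and $y_3,\dots,y_m\in[-10,0]$. By Lemma A1(i), the solution $y_1$ of $w(y)=v$ lies in $[12,C]$. This interval is in the range of $y_1$ if $\kappa_0$ is small. At the solution, $u'(y_1)=1$ and $\chi=1$. Integrating over $y_2,\dots,y_m$ gives (11).

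*The perturbations.* Since $m\ge2$, $L$ has a nontrivial kernel. Choose smooth functions $b_1,\dots,b_{2q}\ge0$, not identically zero, that are translates of one another along this kernel. Take them supported in disjoint closed balls in $(0,1)^d$, with $\|b_i\|_{C^{\lceil s\rceil+1}}\le1/2$.

The map $F_i(z)\equiv z+b_i(z)e_1$ is a diffeomorphism that is the identity outside the $i$-th ball. On $Q$, put $v_{Q,i}\equiv SL(F_i^{-1}(z)-z)$, and set it to zero elsewhere. Define $\lambda_\tau$ by the formula in (i). Then (i) holds. Since $\chi$ vanishes on the cells, so does (ii).

If $z$ is uniform on the unit cube, then $F_i^{-1}(z)$ has density $1+\partial_1b_i\in[1/2,3/2]$. Thus the density of $\lambda_\tau(X)$ lies between $\rho/2$ and $3\rho/2$. It equals $\rho$ outside the sets $\lambda_0(Q)$. On $\lambda_0(Q)$ it equals $\rho+(\sum_i\tau_{Q,i})\zeta_Q$, where
$$\zeta_Q(t)=\frac{P\{X\in Q\}}{\det S}\,\zeta(S^{-1}(t-t_Q))$$
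and $\zeta$ is the density of $L_\#(\partial_1b_i)$. The function $\zeta$ is the same for all $i$. Because $Le_1=e_1$, it is the first partial derivative of the nonzero, compactly supported density of $L_\#b_i$. Hence $\zeta\ne0$. The ratio $P\{X\in Q\}/\det S$ is a constant, so $\int\zeta_Q^{2q}$ is a positive constant, depending on $q$, times $\kappa r^d$.

Since $\Gamma(\lambda_\tau)$ is the integral of $\rho_Y^2$ divided by the density of $\lambda_\tau(X)$, the representation in (iii) holds with
$$\Psi_Q(v)\equiv\int_{\lambda_0(Q)}\frac{\rho_Y^2}{\rho+v\zeta_Q}\,dt,\qquad\Psi_Q^{(2q)}(v)=(2q)!\int_{\lambda_0(Q)}\frac{\rho_Y^2\,\zeta_Q^{2q}}{(\rho+v\zeta_Q)^{2q+1}}\,dt.$$
For $v\in[0,2q]$, we have $\rho/2\le\rho+v\zeta_Q\le3\rho/2$. The bounds in (iii) now follow from (11) and $\rho_Y\le\rho\le C$.

*The Hölder norm.* Only the first component of $\lambda_\tau$ needs attention. It equals an affine function of $U$ with bounded coefficients, plus $\kappa V(y)$. Here $V$ does not depend on $y_1$ when $y_1\ge2$. By Lemma A1(i), scaling, and the disjointness of the supports of the perturbations,
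$$\|V\|_{C^s}\le CA+Cr^{m-s}\le CA,$$
with $C$ independent of $q$.

In $V$ we may replace $y_1$ by a smooth nondecreasing function of $y_1$ that is the identity below 2 and constant above 3. On $\{y_1\le3\}=\{\Phi(x_1)\le13\kappa\}$, Gaussian tail bounds give
$$|\Phi^{(i)}(x_1)|\le C_i\kappa(\log(1/\kappa))^{i/2}.$$
So, after rescaling $x$ by the factor $(\log(1/\kappa))^{1/2}$, the modified map $x\mapsto y$ has bounded derivatives of every order. Therefore
$$\|\lambda_\tau\|_{C^s}\le C+C\kappa A(\log(1/\kappa))^{s/2}.$$
By (5), this is bounded uniformly in $J$, $q$ and $\tau$. Together with the density bound $3\rho/2\le C$, it gives $\lambda_\tau\in\Lambda(s,M_0)$.

When $s<m$ and $X$ is uniform, $\kappa$ is constant. The same proof applies with $U_i=x_i$, after multiplying $\lambda_\tau$ by a fixed smooth cutoff that equals 1 on $[0,1]^d$. ■

## References

[1] Alberti, G., S. Bianchini and G. Crippa (2013): "Structure of level sets and Sard-type properties of Lipschitz maps," *Annali della Scuola Normale Superiore di Pisa*, 12, 863-902.

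[2] Alexandrova, D. E., V. I. Bogachev and A. Yu. Pilipenko (1999): "On the convergence of induced measures in variation," *Sbornik: Mathematics*, 190, 1229-1245.

[3] Bally, V., L. Caramellino and G. Poly (2020): "Regularization lemmas and convergence in total variation," *Electronic Journal of Probability*, 25.

[4] Basu, S., S. Guo, R. Zhang and P. Zorin-Kranich (2021): "A stationary set method for estimating oscillatory integrals," arXiv:2103.08844.

[5] Bates, S. M. (1993): "Toward a precise smoothness hypothesis in Sard's theorem," *Proceedings of the American Mathematical Society*, 117, 279-283.

[6] Bogachev, V. I., E. D. Kosov and G. I. Zelenov (2018): "Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy–Landau–Littlewood inequality," *Transactions of the American Mathematical Society*, 370, 4401-4432.

[7] Comte, G., J.-M. Lion and J.-P. Rolin (2000): "Nature log-analytique du volume des sous-analytiques," *Illinois Journal of Mathematics*, 44, 884-888.

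[8] van den Dries, L. (1998): *Tame Topology and O-minimal Structures*, Cambridge University Press.

[9] van den Dries, L. and C. Miller (1994): "On the real exponential field with restricted analytic functions," *Israel Journal of Mathematics*, 85, 19-56.

[10] Grinberg, E. L. (1985): "On the smoothness hypothesis in Sard's theorem," *American Mathematical Monthly*, 92, 733-734.

[11] Hahn, J. and G. Ridder (2013): "Asymptotic variance of semiparametric estimators with generated regressors," *Econometrica*, 81, 315-340.

[12] Lepski, O., A. Nemirovski and V. Spokoiny (1999): "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, 113, 221-253.

[13] Mammen, E., C. Rothe and M. Schienle (2012): "Nonparametric regression with nonparametrically generated covariates," *Annals of Statistics*, 40, 1132-1170.

[14] Song, K. (2012): "On the smoothness of conditional expectation functionals," *Statistics and Probability Letters*, 82, 1028-1034.

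[15] Whitney, H. (1935): "A function not constant on a connected set of critical points," *Duke Mathematical Journal*, 1, 514-517.

[16] Wu, J., M. Bonvini, E. H. Kennedy, J. E. Brand and Y. Xie (2026): "On regression with estimated covariates and conditional effects given the propensity score," arXiv:2607.27685.

[17] Yomdin, Y. (1983): "The geometry of critical and near-critical values of differentiable mappings," *Mathematische Annalen*, 264, 495-515.
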